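# Hilbert-valued Gradient Algorithms with a Relative Bias

Claude

*Autonomous unpublished manuscript*

We study the perturbed gradient algorithm for a smooth convex function on a Hilbert space, when the bias of the perturbation is at most a fraction $\eta_t$ of the current gradient. Barty, Roy and Strugarek treat such a bias like an absolute one and require $\sum\gamma_t\eta_t<\infty$, where the $\gamma_t$ are the stepsizes. We determine its true cost.

For a constant fraction $\eta\in(0,1)$, let $\kappa=\sqrt{1-\eta^2}$. Without noise, the worst-case error after $T$ steps of size $1/L$ has exact order $T^{-\kappa}$. With additive noise, the best stepsizes in $(0,1/L]$ give the exact order $T^{-\kappa/(2+\kappa)}$. An arbitrarily small relative bias therefore brings the stochastic exponent from $1/2$ to below $1/3$. An explicit closed loop problem attains the exponent $\kappa$.

We then consider vanishing fractions. Under the usual conditions on the stepsizes, the iterates converge weakly almost surely on every problem if and only if $\sum\gamma_t\eta_t^2/(\gamma_0+\dots+\gamma_t)$ is finite and, when there is additive noise, so is $\sum\gamma_t^{3/2}\eta_t$.

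*Key words*: Perturbed Gradient; Relative Bias; Infinite Dimensional Problems; Worst-case Rates

*MSC2020 Subject Classification*: Primary: 62L20; Secondary: 90C25, 90C15

## 1. Introduction

When the unknown of an optimization problem is a function, its gradient must be sampled, smoothed or truncated before it can be used. One then runs

$$x_{t+1}=x_t+\gamma_t(-g_t+w_t),\qquad g_t=\nabla f(x_t),\tag{1}$$

with perturbations $w_t$ that are not centered. Barty, Roy and Strugarek [BRS07] allow a bias of size $\eta_t(1+\|g_t\|)$ and obtain almost sure weak convergence when $\sum\gamma_t\eta_t<\infty$. This hypothesis has an absolute part and a relative part, and the same series controls both. Yet in the kernel algorithm that motivates their work, the perturbation is linear in the gradient. We therefore ask how much *relative* bias a Hilbert-valued gradient algorithm can bear, and what happens beyond that amount.

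Two lines of work come close to this question. Convergence theorems for stochastic iterates in Hilbert spaces, such as [BRS07] and [GP19], impose a summability condition on the bias. The study of persistent relative errors goes back to [Pol87]. It provides convergence of the gradients [BT00], rates under strong convexity or the Polyak–Łojasiewicz inequality [dKGT20, AS20], and worst-case bounds on gradient norms for smooth convex functions [VG25]. To our knowledge, neither line gives the worst-case order of $f(x_T)-\min f$ for a convex $f$ and a given initial distance, or a necessary and sufficient condition for the iterates to converge. We obtain both.

Some of our tools are borrowed. Lyapunov functions combining the distance, the cost and the gradient are standard for unbiased methods (see [TB19]). The Huber function is the worst case of exact gradient descent [DT14]. The new ingredients are a Lyapunov function that absorbs the bias without losing anything in the exponent, and a biased trajectory along which the estimate is tight.

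Section 2 collects lemmas. Section 3 proves the upper and lower rates, compares them with earlier results, and applies them to a closed loop problem. Section 4 characterizes the convergence of the iterates.

## 2. Auxiliary lemmas

All Hilbert spaces are real and separable. A function is called *$L$-smooth* if it is convex and has an $L$-Lipschitz gradient. Its set of minimizers is denoted by $S$ and its minimum by $f_S$. Given stepsizes $\gamma_t>0$, and fractions $\eta_t\in[0,1)$ for the last three quantities, we set

$$\tau_t=1+L\sum_{k<t}\gamma_k,\qquad \kappa_t=\sqrt{1-\eta_t^2},\qquad \mu_t=1-\kappa_t,\qquad \theta_t=\prod_{k<t}\Big(\frac{\tau_{k+1}}{\tau_k}\Big)^{\kappa_k}.$$

For a constant fraction, $\theta_t=\tau_t^\kappa$.

Replacing $(f,\gamma_t,w_t)$ by $(f/L,L\gamma_t,w_t/L)$ leaves (1) unchanged. **In this section and in the proofs we take $L=1$ and $\gamma_t\le1$.** In particular,

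$$\tau_{t+1}^2-\tau_t^2\le3\gamma_t\tau_t,\qquad \sum_{t\ge k}\frac{\gamma_t}{\tau_{t+1}^2}\le\frac1{\tau_k}.\tag{2}$$

The first two lemmas are classical.

**Lemma 2.1** ([BC17], Theorem 18.15) *If $f$ is $1$-smooth, then for all $x,y$,*

$$\tfrac12\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac12\|y-x\|^2.\tag{3}$$

For $x^*\in S$ we write

$$e_t=x_t-x^*,\quad Q_t=\tfrac12\|e_t\|^2,\quad F_t=f(x_t)-f_S,\quad G_t=\|g_t\|^2,\quad D_t=\langle e_t,g_t\rangle.$$

Lemma 2.1 and convexity give

$$\tfrac12G_t\le F_t\le Q_t,\qquad F_t\le D_t\le\tfrac12Q_t+G_t\le\tfrac12Q_t+2F_t.\tag{4}$$

**Lemma 2.2** ([RS71]) *Let $(U_t)$ and $(V_t)$ be nonnegative and adapted to $(\mathcal F_t)$, and let $(\alpha_t)$, $(\chi_t)$ be summable sequences of nonnegative numbers. If $\mathbb E(U_{t+1}|\mathcal F_t)\le(1+\alpha_t)U_t-V_t+\chi_t$, then almost surely $(U_t)$ has a finite limit and $\sum V_t<\infty$.*

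Our examples use the Huber function $h$, equal to $u^2/2$ for $|u|\le1$ and to $|u|-1/2$ otherwise. Let $m$ be a finite measure on $[1,\infty)$ with finite second moment. The *Huber problem of $m$* is the minimization of $f(x)=\int h(x(z))\,dm(z)$ over $L^2(m)$, started at $x_0(z)=z$. This function is $1$-smooth, its gradient is $h'\circ x$, and its minimum is $f(0)=0$.

**Lemma 2.3** *Let $\nu_t\in[0,1]$, $M_t=\prod_{k<t}(1+\nu_k\gamma_k/\tau_k)$ and $z_t=\tau_t/M_t$. Run (1) on the Huber problem of $m$ with*

$$w_t(z)=\nu_t\,\frac z{z_t}\,1_{\{z\ge z_t\}}.$$

*Then $(z_t)$ is nondecreasing, and*

$$x_t(z)=1+M_t(z-z_t)\quad\text{for } z\ge z_t.\tag{5}$$

*Consequently $G_t\ge m[z_t,\infty)$ and $F_t\ge M_t\int(z-z_t)_+dm$. At a step where $\nu_t=\mu_t$, the bound $\|w_t\|\le\eta_t\|g_t\|$ holds provided that*

$$\mu_t\int(z^2-z_t^2)_+\,dm\le2\kappa_tz_t^2\,m[z_t,\infty).\tag{6}$$

Proof. We have $z_0=1$ and $z_{t+1}/z_t=(\tau_t+\gamma_t)/(\tau_t+\nu_t\gamma_t)\ge1$. Formula (5) holds for $t=0$. If it holds at step $t$ and $z\ge z_{t+1}$, then $g_t(z)=1$, so that

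$$x_{t+1}(z)=1+M_tz-\tau_t-\gamma_t+\gamma_t\nu_tM_tz/\tau_t=1+M_{t+1}z-\tau_{t+1}.$$

This proves (5) and its two consequences. If $\nu_t=\mu_t$, then

$$\|w_t\|^2=\mu_t^2\,m[z_t,\infty)+\mu_t^2z_t^{-2}\int(z^2-z_t^2)_+dm.$$

The last claim follows from the identity $\mu_t^2+2\kappa_t\mu_t=\eta_t^2$. □

The next trajectory receives an absolute bias up to time $n$ and a relative bias afterwards.

**Lemma 2.4** *Let $(\eta_t)$ be nonincreasing with $\eta_0<1$. Let $0\le n\le T$ and $r\ge0$. There are a finite dimensional Huber problem with $\|x_0\|=r$ and deterministic perturbations such that $\|w_t\|=r$ for $t<n$, $\|w_t\|\le\eta_t\|g_t\|$ for $n\le t<T$, and*

$$F_T\ge\frac{\kappa_0}4\,r^2\,\frac{\tau_n\theta_n}{\theta_T}.$$

Proof. In Lemma 2.3, take $\nu_t=1$ for $t<n$ and $\nu_t=\mu_t$ for $t\ge n$. Then $M_t=\tau_t$ and $z_t=1$ for $t\le n$, and $w_t=x_0$ for $t<n$. Put $P_t=\mu_t/(2\kappa_tM_tz_t^2)$ for $n\le t<T$, and $P_T=0$. This sequence is nonincreasing, so we may define

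$$m=\sum_{t=n}^{T-1}(P_t-P_{t+1})\,\delta_{z_t}+\frac1{4M_Tz_T^2}\,\delta_{2z_T}.$$

For $n\le k<T$ we have $1-z_k/z_{k+1}=\kappa_k\gamma_k/\tau_{k+1}$. Since $\mu_k/\kappa_k$ is nonincreasing,

$$(z_{k+1}^2-z_k^2)P_{k+1}\le\frac{\mu_k}{\kappa_kM_{k+1}}\Big(1-\frac{z_k}{z_{k+1}}\Big)\le\frac{\mu_k\gamma_k}{\tau_kM_{k+1}}=\frac1{M_k}-\frac1{M_{k+1}}.$$

Summation by parts gives, for $n\le t<T$,

$$\int(z^2-z_t^2)_+dm\le\sum_{k=t}^{T-1}(z_{k+1}^2-z_k^2)P_{k+1}+\frac1{M_T}\le\frac1{M_t}.$$

As $m[z_t,\infty)\ge P_t$, condition (6) holds. The same summation gives

$$\|x_0\|^2\le P_n+\frac1{M_n}\le\frac{1+\kappa_n}{2\kappa_n\tau_n}\le\frac1{\kappa_0\tau_n}.$$

The atom at $2z_T$ yields $F_T\ge1/(4z_T)$. The inequality $(1+u)^\mu\le1+\mu u$, valid for $u\ge0$ and $\mu\in[0,1]$, yields $z_T\le\theta_T/\theta_n$. Finally, multiply $m$ by the constant that makes $\|x_0\|=r$. This preserves (6), and the constant is at least $r^2\kappa_0\tau_n$. □

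A centered noise can keep the gradient away from zero, and thus make room for a bias.

**Lemma 2.5** *Let $f(x)=\frac12\|x\|^2$ on $\mathbb R^2$. Run (1) with $w_t=\sigma\varepsilon_tx_t^\perp$, where $x_t^\perp$ is a unit vector orthogonal to $x_t$ and the $\varepsilon_t$ are independent symmetric signs. Then $N_t=\|x_t\|^2=\|g_t\|^2$ is deterministic, and:*

*(i) if $(\gamma_t)$ is nonincreasing and $N_0=\sigma^2\gamma_0/3$, then $\sigma^2\gamma_t/3\le N_t\le\sigma^2$ for all $t$;*

*(ii) if $\Gamma=\sum_{t<T}\gamma_t$ and $N_0=\sigma^2\Gamma/(4T)>0$, then $\sum_{t<T}\gamma_t\sqrt{N_t}\ge\Gamma\sqrt{N_0}/4$.*

Proof. By orthogonality, $N_{t+1}=(1-\gamma_t)^2N_t+\gamma_t^2\sigma^2$, and (i) follows by induction.

For (ii), let $I=\{t<T:\gamma_t\ge\Gamma/(2T)\}$, so that $\sum_{t\in I}\gamma_t\ge\Gamma/2$. Put $\ell_t=1-(1-\gamma_t)^2\in[\gamma_t,2\gamma_t]$ and $n_t=\min(N_t/N_0,1)$. For $t\in I$ we have $\gamma_t^2\sigma^2\ge\ell_tN_0$. Hence $n_{t+1}\ge(1-\ell_t)n_t+\ell_t1_I(t)$ for every $t<T$. Summing, and using $n_T\le n_0=1$, we get $\sum_{t<T}\ell_tn_t\ge\Gamma/2$. We conclude with $\sqrt{N_t}\ge n_t\sqrt{N_0}$. □

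The last lemma supplies the Lyapunov weights of Section 4.

**Lemma 2.6** *Let $(\gamma_t)$ and $(\eta_t)$ be nonincreasing, with $\sum(\gamma_t\eta_t^2/\tau_t+\sigma\gamma_t^{3/2}\eta_t)<\infty$. There are nonnegative sequences $(\lambda_t)_{t\ge1}$ and $(\omega_t)_{t\ge0}$ such that*

$$\lambda_{t+1}\omega_t=\eta_t^2,\quad\lambda_t\le\tau_t,\quad\lambda_{t+1}\le\lambda_t+\frac{\gamma_t}2,\quad\sum\gamma_t\omega_t<\infty,\quad\sum\sigma^2\gamma_t^2\lambda_{t+1}<\infty.$$

Proof. Define

$$a_t=\eta_t^2+\sigma\eta_t\sqrt{\gamma_t}\,\tau_t,\quad A_t=1+a_0+\sum_{k\le t}\gamma_ka_k,\quad\omega_t=\frac{6A_t}{\tau_{t+1}^2},\quad\lambda_{t+1}=\frac{\eta_t^2}{\omega_t}.$$

By (2), $\sum\gamma_t\omega_t\le6(1+a_0+\sum\gamma_ka_k/\tau_k)<\infty$. Monotonicity and (2) also give

$$A_t\ge\eta_t^2\tau_{t+1},\qquad A_t\ge\sigma\eta_t\sqrt{\gamma_t}\,\tau_{t+1}^2/3.$$

The second bound implies $\sigma\lambda_{t+1}\le\eta_t/(2\sqrt{\gamma_t})$, which proves the last claim. The first implies $\lambda_t\le\tau_t/6$. Since $\lambda_t/\tau_t^2$ is nonincreasing, $\lambda_{t+1}\le\lambda_t(1+3\gamma_t/\tau_t)\le\lambda_t+\gamma_t/2$. □

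## 3. Convergence Rates

### 3.1 Algorithm

We minimize a smooth function $f$ over a Hilbert space $X$, and we are given a filtration $(\mathcal F_t)$.

**Algorithm 3.1** *Choose $x_0\in X$. At step $t$, apply (1) with a deterministic stepsize $\gamma_t$ and an $\mathcal F_{t+1}$-measurable, square integrable perturbation $w_t$.*

We split $w_t$ into its bias $b_t=\mathbb E(w_t|\mathcal F_t)$ and its noise $\zeta_t=w_t-b_t$. The projected algorithm on a closed subspace is a special case: take that subspace as $X$, and replace $g_t$ and $w_t$ by their projections.

### 3.2 Convergence Proof

**Theorem 3.1 (Upper bound)** *(i) Suppose that $f$ is $L$-smooth and that $\|x_0-x^*\|\le R$ for some $x^*\in S$.*

*(ii) Suppose that there are deterministic $\sigma,\eta_t,\rho_t\ge0$ such that*

$$\|b_t\|\le\eta_t\|g_t\|,\tag{7a}$$

$$\mathbb E(\|\zeta_t\|^2|\mathcal F_t)\le\sigma^2+\rho_t\|g_t\|^2.\tag{7b}$$

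*(iii) Suppose that $(\gamma_t)$ and $(\eta_t)$ are nonincreasing, $L\gamma_0\le1$, $\eta_0<1$, and $B=L^2\sum\gamma_t^2\rho_t<\infty$.*

*Then, with $C=20e^{9+8B}/\kappa_0^2$, we have for every $T$*

$$\mathbb E\Big(f(x_T)-f_S+\frac L{2\tau_T}\|x_T-x^*\|^2\Big)\le\frac{CL}{\theta_T}\Big(R^2+\sigma^2\sum_{t<T}\gamma_t^2\theta_t\Big).\tag{8}$$

Proof. Define

$$\lambda_t=\tau_t+\frac4{\kappa_0^2},\qquad\nu_t=\mu_t+\frac2{\kappa_0\lambda_t},\qquad q_t=1-\frac{\gamma_t\nu_t}{\lambda_t},$$

$$c_t=\lambda_t(1-\nu_t)-1=\lambda_t\kappa_t-\frac2{\kappa_0}-1.$$

Then $\lambda_t\ge5$ and $c_t\ge0$. It follows that $0<\nu_t\le1-1/\lambda_t\le q_t\le1$. Our Lyapunov function is

$$W_t=Q_t+\lambda_tF_t-\gamma_tD_t+\tfrac12\gamma_tc_tG_t.$$

By (4),

$$W_t\ge\tfrac12(Q_t+\lambda_tF_t),\qquad W_0\le2\lambda_0R^2.\tag{9}$$

We drop the index $t$, write $+$ for the index $t+1$, and set $\mathbb E_t=\mathbb E(\cdot|\mathcal F_t)$ and $V=\mathbb E_t\|\zeta\|^2$.

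*One step.* Apply the left inequality of (3) at the base point $x_+$. Since $\gamma\le1$,

$$F_+\le F+\gamma\langle g_+,-g+b+\zeta\rangle-\frac\gamma2\|g_+-g\|^2=F-\frac\gamma2(G+G_+)+\gamma\langle g_+,b+\zeta\rangle.$$

The point $y=x_+-\gamma\zeta$ is $\mathcal F_t$-measurable, so $\mathbb E_t\langle g_+,\zeta\rangle=\mathbb E_t\langle g_+-\nabla f(y),\zeta\rangle\le\gamma V$. Moreover,

$$\mathbb E_tQ_+=\tfrac12\|e-\gamma g+\gamma b\|^2+\tfrac12\gamma^2V\le\tfrac12\|e-\gamma g\|^2+\gamma\,\mathbb E_t\langle e_+,b\rangle+\tfrac12\gamma^2V.$$

Add $\lambda$ times the estimate for $F_+$ to the estimate for $Q_+$. The bias appears only through $\langle b,e_++\lambda g_+\rangle$, and (7a) with Young's inequality gives

$$\langle b,e_++\lambda g_+\rangle\le\frac\nu\lambda Q_++\nu D_++\frac{\nu\lambda}2G_++\frac{\lambda\eta^2}{2\nu}G.$$

Thus the variable $Z=qQ_++\lambda F_+-\gamma\nu D_++\frac\gamma2(c+1)G_+$ satisfies

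$$\mathbb E_tZ\le Q+\lambda F-\gamma D+\frac\gamma2\Big(\gamma-\lambda+\frac{\lambda\eta^2}\nu\Big)G+2\lambda\gamma^2V.$$

The value of $\kappa$ enters through

$$\nu(2-\nu)-\eta^2=\kappa^2-(1-\nu)^2\ge\kappa(\nu-\mu)\ge2/\lambda.$$

Dividing by $\nu\le1$, we get $\gamma-\lambda+\lambda\eta^2/\nu\le c$. Hence

$$\mathbb E_tZ\le W+2\lambda\gamma^2V.\tag{10}$$

*Comparison of $Z$ with $W_+$.* Since $q\lambda_+-\lambda=\gamma(q-\nu)$,

$$qW_+-Z=-\gamma(q-\nu)(D_+-F_+)+q(\gamma-\gamma_+)D_++\tfrac12\big(q\gamma_+c_+-\gamma(c+1)\big)G_+.$$

The first term is nonpositive. The third is at most $(\kappa_+-\kappa)\lambda_+F_+$, because $0\le c_+\le c+1+\lambda_+(\kappa_+-\kappa)$. With $\delta_t=(\gamma_t-\gamma_{t+1})+(\kappa_{t+1}-\kappa_t)$, (4) therefore gives

$$qW_+-Z\le\delta\,(Q_++\lambda_+F_+).$$

By (4) again, $Z\ge(q-\frac12)Q_++(\lambda-2)F_+\ge\frac14(Q_++\lambda_+F_+)$. So $qW_+\le(1+4\delta)Z$. We combine this with (10), (7b) and $\lambda G\le4W$:

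$$\mathbb E_tW_+\le\frac{1+4\delta}q\Big((1+8\gamma^2\rho)W+2\lambda\gamma^2\sigma^2\Big).$$

*Iteration.* We use $-\log(1-u)\le u+u^2$ on $[0,1/4]$, together with $\gamma/\lambda\le\gamma/\tau_+\le\log(\tau_+/\tau)$. They give

$$-\log q\le\mu\log\frac{\tau_+}\tau+\frac{3\gamma}{\kappa_0\lambda^2}.$$

Put $Y_t=\theta_tW_t/\tau_t$. Since $\lambda_t\le\lambda_0\tau_t$, we obtain

$$\mathbb E_tY_{t+1}\le e^{d_t}\big(Y_t+2\lambda_0\sigma^2\gamma_t^2\theta_t\big),\qquad d_t=4\delta_t+8\gamma_t^2\rho_t+\frac{3\gamma_t}{\kappa_0\lambda_t^2}.\tag{11}$$

We have $\sum\delta_t\le2$ and $\gamma_t/\lambda_t^2\le(\lambda_t-1)^{-1}-(\lambda_{t+1}-1)^{-1}$, so $\sum d_t\le9+8B$. Iterating (11), and using (9) and $\lambda_0\le5/\kappa_0^2$, proves (8). □

**Theorem 3.2 (Lower bound)** *Let $(\gamma_t)$ and $(\eta_t)$ be as in (iii), and suppose that $\gamma_0\sigma^2\le LR^2$. For every $T$ there are a coercive function on a finite dimensional space and perturbations satisfying (i) and (ii), with $\rho_t=0$, such that with probability one*

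$$f(x_T)-f_S\ge\frac{\kappa_0L}{12\,\theta_T}\Big(R^2+\sigma^2\sum_{t<T}\eta_t^2\gamma_t^2\theta_t\Big).\tag{12}$$

Proof. Put $p_t=\sigma^2\eta_t^2\gamma_t/3$ for $t<T$ and $p_T=0$. Let $r_0^2=R^2/3$, and $r_n^2=p_{n-1}-p_n$ for $1\le n\le T$. Take the orthogonal sum of the planar problem of Lemma 2.5(i) and of the problems of Lemma 2.4 with parameters $(n,r_n)$, $0\le n\le T$. Set $w_t=0$ for $t\ge T$. The total cost is $1$-smooth and coercive, and $\|x_0\|^2=N_0+r_0^2+p_0\le R^2$.

At step $t<T$, each block with $n\le t$ satisfies (7a) by itself. The blocks with $n>t$ have total squared bias $\sum_{n>t}r_n^2=p_t\le\eta_t^2N_t$. The planar block has no bias and has squared gradient $N_t$. Thus (7a) holds for the sum. Finally, $\tau_n\theta_n\ge\sum_{t<n}\gamma_t\theta_t$, whence

$$F_T\ge\frac{\kappa_0}{4\theta_T}\sum_{n=0}^Tr_n^2\tau_n\theta_n\ge\frac{\kappa_0}{4\theta_T}\Big(\frac{R^2}3+\sum_{t<T}\gamma_t\theta_tp_t\Big).\qquad\square$$

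The two bounds have the same order in $T$ when $\sigma=0$, and also when $\inf\eta_t>0$.

**Corollary 3.1 (Exact exponents)** *Fix $L,R>0$ and $\eta\in(0,1)$, and let $\kappa=\sqrt{1-\eta^2}$. For given stepsizes, let $\mathcal E_T$ be the supremum of $\mathbb Ef(x_T)-f_S$ under (i) and (ii), with $\eta_t=\eta$ and $\rho_t=0$.*

*(a) If $\sigma=0$ and $\gamma_t=\gamma\le1/L$, then, with constants depending only on $\eta$,*

$$\mathcal E_T\asymp LR^2(1+L\gamma T)^{-\kappa}.$$

*(b) If $\sigma>0$, then, with constants independent of $T\ge1$,*

$$\inf_{\gamma_0,\dots,\gamma_{T-1}\in(0,1/L]}\mathcal E_T\asymp T^{-\kappa/(2+\kappa)}.$$

*The stepsizes in (b) need not be monotone.*

Proof. Part (a) follows from (8) and (12). The upper bound in (b) is (8) for the constant stepsize $T^{-(1+\kappa)/(2+\kappa)}$.

For the lower bound we may decrease $\sigma$ and suppose that $\sigma\le R$. Let $\Gamma=\sum_{t<T}\gamma_t$. Lemma 2.4 does not require monotone stepsizes, and with $n=0$ it gives $\mathcal E_T\ge\frac\kappa4R^2(1+\Gamma)^{-\kappa}$. This is enough when $\Gamma\le T^{1/(2+\kappa)}$.

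Otherwise $\Gamma\ge1$, and we take the problem of Lemma 2.5(ii). Add a real coordinate $u$, started at $0$, with cost $a^2h(u/a)$, where $a=\eta\sqrt{N_0}/8$. Give it the admissible bias $\eta\sqrt{N_t}$. The derivative of its cost is at most $a$, so

$$u_T\ge\eta\Gamma\sqrt{N_0}/4-a\Gamma=a\Gamma.$$

Therefore $\mathcal E_T\ge a^2\Gamma/2=\eta^2\sigma^2\Gamma^2/(512\,T)$, and $\Gamma^2/T\ge T^{-\kappa/(2+\kappa)}$. □

**Remark 3.1 (The unbiased rate)** *We have $\log(\tau_T/\theta_T)=\sum_{t<T}\mu_t\log(\tau_{t+1}/\tau_t)$ and $\eta_t^2/2\le\mu_t\le\eta_t^2$. Hence, under (iii) and for $\sigma=0$, the usual worst-case rate $O(1/\tau_T)$ survives if and only if $\sum\gamma_t\eta_t^2/\tau_t<\infty$.*

### 3.3 Comparison with existing results

For $\eta_t=0$ and $\sigma=0$, the two theorems reduce, up to constants, to the sharp bound of [DT14]. Under strong convexity, a relative error changes the ratio of a convergence that remains linear [Pol87, dKGT20]. For convex functions, the closest work is [VG25], which bounds the gradient norm in terms of the initial gap in the cost. For that criterion and small stepsizes, the error changes only the constant. Corollary 3.1(a) shows that for the cost, measured against the initial distance, it changes the exponent. An exponent depending on an accuracy parameter also appears in the bounds for weak greedy algorithms [Tem00].

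If the initial level set is bounded, the standard descent argument gives a noiseless rate $O(1/T)$ whose constant involves the diameter of that set. Theorem 3.2 shows that this diameter cannot be replaced by $R$, even for coercive functions.

The noise model (7) is essentially that of [AS20], where gradient norms and the Polyak–Łojasiewicz case are treated. Without bias, the last iterate on smooth convex problems was first given the exponent $1/3$ [BM11], and this was later improved to $1/2$ [LZ24]. By Corollary 3.1(b), no such improvement is possible for any $\eta>0$. Our lower bounds concern Algorithm 3.1 itself. They say nothing about modified methods, such as regularized ones.

### 3.4 Application to closed loop problems

The examples of Theorem 3.2 depend on the horizon. In infinite dimension, a single problem attains the exponent $\kappa$ at all times. It is a closed loop problem in the sense of [BRS07]:

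$$\min_{x\in L^2}\ \mathbb E\,h(x(\boldsymbol\xi)),\qquad\mathbb P(\boldsymbol\xi\ge z)=z^{-1-1/\kappa}\quad(z\ge1).\tag{13}$$

**Proposition 3.1** *Let $\eta\in(0,1)$ and $\kappa=\sqrt{1-\eta^2}$. Start Algorithm 3.1 on (13) from the feedback $x_0(\xi)=\xi$, with any stepsizes in $(0,1]$. There are deterministic perturbations with $\|w_t\|\le\eta\|g_t\|$ such that, for all $t$,*

$$f(x_t)-f_S\ge\kappa\,\tau_t^{-\kappa},\qquad\|x_t\|^2\ge\frac{2\kappa^2}{1-\kappa}\,\tau_t^{1-\kappa}.$$

Proof. Let $m$ be the law of $\boldsymbol\xi$ and $\mu=1-\kappa$. For $s\ge1$, direct integration gives

$$\int(z^2-s^2)_+dm=\frac{2\kappa}\mu s^2\,m[s,\infty),\quad\int(z-s)_+dm=\kappa s^{-1/\kappa},\quad\int(z-s)_+^2dm=\frac{2\kappa^2}\mu s^{-\mu/\kappa}.$$

Apply Lemma 2.3 with $\nu_t=\mu$. The first identity is (6) with equality. The other two give the claims through (5), since $M_t\ge\tau_t^\mu$ and $z_t\le\tau_t^\kappa$. □

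Both terms on the left of (8) thus have the right order. With a constant stepsize, the cost of these feedbacks tends to its minimum while their norm tends to infinity.

## 4. Convergence of the Iterates

### 4.1 Algorithm

We keep Algorithm 3.1 and assumption (7b), and give the two parts of the bias separate sizes:

$$\|b_t\|\le\eta_t\|g_t\|+\beta_t.\tag{14}$$

The assumptions of [BRS07] correspond to $\beta_t=\eta_t$, $\sigma^2=A$ and $\rho_t=A/\epsilon_t$. A problem is *admissible* if $f$ is $L$-smooth for some $L$, $S\ne\emptyset$, and the perturbations satisfy (7b) and (14).

### 4.2 Convergence Proof

**Theorem 4.1** *(i) Suppose that $(\gamma_t)$, $(\eta_t)$ and $(\beta_t)$ are nonincreasing and nonnegative.*

*(ii) Suppose that $\sum\gamma_t=\infty$, $\sum\gamma_t^2(1+\rho_t)<\infty$ and $\sum\gamma_t\beta_t<\infty$.*

*Then the following statements are equivalent.*

*(a) The sequences satisfy*

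$$\sum_t\frac{\gamma_t\eta_t^2}{\gamma_0+\dots+\gamma_t}<\infty\qquad\text{and}\qquad\sum_t\sigma\,\gamma_t^{3/2}\eta_t<\infty.\tag{15}$$

*(b) On every admissible problem, almost surely, $f(x_t)\to f_S$ and $(x_t)$ converges weakly to a point of $S$.*

*(c) On every admissible problem with coercive $f$, $(x_t)$ converges weakly almost surely.*

*(d) On every admissible problem, $(x_t)$ is almost surely bounded.*

Proof. The first series in (15) converges if and only if $\sum\gamma_t\eta_t^2/\tau_t$ does. Condition (15) is unaffected by rescaling or by removing finitely many steps. Clearly (b) implies (c) and (d).

*(a) implies (b).* Since $\sum\gamma_t/\tau_t=\infty$, we have $\eta_t\to0$. After removing finitely many steps and rescaling, we may suppose that $L=1$, $\gamma_t\le1$ and $\eta_t\le1/2$. The starting point is now random, which plays no role below.

Take the weights of Lemma 2.6, fix $x^*\in S$, and let $U_t=Q_t+\lambda_tF_t$ for $t\ge1$. By (4), (14) and Young's inequality,

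$$\begin{aligned}
\langle e_t,b_t-g_t\rangle&\le-F_t+\tfrac14\lambda_{t+1}G_t+2\omega_tQ_t+\beta_t(1+Q_t),\\
\langle g_t,b_t-g_t\rangle&\le-\tfrac14G_t+\beta_t^2,\\
\mathbb E_t\|w_t-g_t\|^2&\le(5+\rho_t)G_t+2\beta_t^2+\sigma^2.
\end{aligned}\tag{16}$$

The function $\frac12\|\cdot-x^*\|^2+\lambda_{t+1}(f-f_S)$ is $(1+\lambda_{t+1})$-smooth, and its value at $x_t$ is at most $U_t+\gamma_tF_t/2$. We expand it at $x_t$ by the right inequality of (3). Using (16) and the bound $(1+\lambda_{t+1})G_t\le4U_t$, which follows from (4), we obtain

$$\mathbb E_tU_{t+1}\le(1+\alpha_t)U_t-\tfrac12\gamma_tF_t+\chi_t,$$

where

$$\begin{aligned}
\alpha_t&=\gamma_t(2\omega_t+\beta_t)+2\gamma_t^2(5+\rho_t),\\
\chi_t&=\gamma_t\beta_t(1+\lambda_{t+1}\beta_t)+\tfrac12(1+\lambda_{t+1})\gamma_t^2(2\beta_t^2+\sigma^2).
\end{aligned}$$

Both sequences are summable, by Lemma 2.6 and because $\lambda_{t+1}\beta_t\le\tau_{t+1}\beta_t\le\beta_0+\sum_k\gamma_k\beta_k$. By Lemma 2.2, almost surely $(U_t)$ converges, $(x_t)$ is bounded, and $\sum\gamma_tF_t<\infty$.

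The last two lines of (16) also give

$$\mathbb E_tF_{t+1}\le\big(1+\gamma_t^2(5+\rho_t)\big)F_t+\gamma_t\beta_t^2+\tfrac12\gamma_t^2(2\beta_t^2+\sigma^2).$$

So $(F_t)$ converges almost surely, and its limit is $0$ because $\sum\gamma_t=\infty$. By weak lower semicontinuity, every weak cluster point of $(x_t)$ lies in $S$.

We finish with Opial's classical argument. The Lyapunov functions attached to $x^*,x^{**}\in S$ differ by $\langle x_t,x^{**}-x^*\rangle$ plus a constant. Almost surely, this inner product converges for all pairs in a countable dense subset of $S$. By boundedness it then converges for all pairs in $S$. Taking for $x^*,x^{**}$ two weak cluster points gives $\|x^{**}-x^*\|^2=0$.

*If (a) fails, so do (c) and (d).* Rescale so that $\gamma_0=1$. We first find an unbiased admissible problem, with minimizer $0$ and a trajectory contained in a fixed ball, and deterministic numbers $0\le s_t\le\|g_t\|$ such that

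$$\sum\gamma_t\eta_ts_t=\infty.\tag{17}$$

If the second series in (15) diverges, Lemma 2.5(i) provides them with $s_t=\sigma\sqrt{\gamma_t/3}$.

If the first one diverges, put

$$H_t=1+\sum_{k\le t}\frac{\gamma_k\eta_k^2}{\tau_k},\qquad s_t=\frac{\eta_t}{\tau_tH_t},\qquad m=\sum_t(s_t^2-s_{t+1}^2)\,\delta_{\tau_t}.$$

The sequence $(s_t)$ decreases to $0$. Since $H_t\to\infty$, the Abel–Dini theorem states that $\sum(H_t-H_{t-1})/H_t$ diverges and that $\sum(H_t-H_{t-1})/H_t^2$ converges. The first fact is (17). The second, with (2), gives

$$\int z^2dm\le s_0^2+3\sum\gamma_t\tau_ts_t^2<\infty.$$

Run the exact gradient method on the Huber problem of $m$. Lemma 2.3 with $\nu_t=0$ gives $\|g_t\|\ge s_t$, and the trajectory is bounded because $0\le x_t(z)\le z$.

In either case, add a real coordinate $u$, started at $0$, on which $f$ does not depend. An admissible bias can move it by $\pm\min(1,\gamma_t\eta_ts_t)$ at step $t$, and these lengths have an infinite sum. Always moving to the right contradicts (d).

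Now move to the right until $u\ge1$, then to the left until $u\le-1$, and so on. The trajectory does not converge weakly, and it stays in a closed ball $K$ centered at $0$. Adding $\frac12\operatorname{dist}(\cdot,K)^2$ to $f$ keeps it smooth, makes it coercive, and does not change the trajectory. This contradicts (c). □

**Remark 4.1 (Power stepsizes)** *Let $\sigma>0$ and $\gamma_t=(t+1)^{-a}$. The condition of [BRS07] is $\sum\eta_tt^{-a}<\infty$, whereas (15) reads:*

- *$\sum\eta_tt^{-3a/2}<\infty$ if $1/2<a\le2/3$;*
- *$\sum\eta_t^2/t<\infty$ if $2/3<a<1$;*
- *$\sum\eta_t^2/(t\log t)<\infty$ if $a=1$.*

*For instance, when $2/3<a<1$, the fraction $\eta_t=(\log(t+2))^{-r}$ is tolerated exactly when $r>1/2$.*

**Remark 4.2 (Constant stepsizes)** *Under the assumptions of Theorem 3.1, with $\sigma=0$ and $\sum\gamma_t=\infty$, the criterion remains valid without $\sum\gamma_t^2<\infty$. Indeed, if (15) holds, then $\tau_t/\theta_t$ has a finite limit, so $(W_t)$ converges almost surely by (11) and Lemma 2.2. Hence $(x_t)$ is bounded, $F_t\to0$ and $g_t\to0$. The functions $W_t$ of two minimizers differ by $\langle x_t-\gamma_tg_t,x^{**}-x^*\rangle$ plus a constant, and Opial's argument applies. The counterexample to (d) is unchanged. For the stepsize $1/L$, the criterion is $\sum\eta_t^2/t<\infty$. It may be compared with the sufficient condition $\sum\eta_t^2<\infty$ of [HH01] for the proximal point algorithm.*

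**Remark 4.3 (Nonsmooth costs and convex subsets)** *In the full generality of [BRS07], the condition $\sum\gamma_t\eta_t<\infty$ cannot be weakened, even for a purely relative bias. Take $f(u,v)=|v|$ on $\mathbb R^2$ with the subgradients $(0,\pm1)$, or $f(u,v)=(v+1)^2/2$ with projection on $\{v\ge0\}$ and $v_0=0$. Then $\|g_t\|=1$, and the oscillating construction above applies with $s_t=1$.*

**Remark 4.4 (Kernel algorithms)** *In the unconstrained kernel algorithm of [BRS07], $w_t=g_t-\epsilon_t^{-1}g_t(\boldsymbol\xi_{t+1})K_t(\boldsymbol\xi_{t+1},\cdot)$. Their second moment assumption on $K_t$ gives (7b) with $\sigma=0$ and $\rho_t$ proportional to $1/\epsilon_t$. Suppose that the cost is smooth and that the bias satisfies the homogeneous bound (7a). Like their bias assumption, this is a hypothesis along the iterates. Under (i) and (ii), the condition $\sum\eta_t^2/t<\infty$ then ensures weak convergence, and it no longer involves the stepsizes.*

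## 5. Conclusions

For smooth convex costs, a relative bias acts through its square and on the logarithmic time scale $\log\tau_t$. A persistent fraction $\eta$ replaces the exponent $1$ of gradient descent by $\kappa=\sqrt{1-\eta^2}$, and the exponent $1/2$ of its stochastic version by $\kappa/(2+\kappa)$. A vanishing fraction preserves the weak convergence of the iterates exactly under (15). One case of the rate problem remains open: when $\sigma>0$ and $\eta_t\to0$, the noise terms of (8) and (12) differ by the factors $\eta_t^2$.
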